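# Tight Worst-Case Communication Bounds for Angle-Based Sensor Network Localization with Smooth Real Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In angle-based sensor network localization (ASNL), sensors in a plane compute their positions from the unsigned angles between their links and the positions of a few anchors. When a bilateration ordering starts at the anchors, the protocol of Jing, Wan and Dai does this exactly with a bounded number of reals per link. This paper determines how far that efficiency extends. We assume three mutually adjacent anchors, a known graph, noise-free measurements and piecewise smooth real messages. For localizable graphs on $n$ sensors in which at most $k$ sensors violate the bilateration rule, exact localization at almost all configurations takes $\Theta(n\min\{k+1,\sqrt n\})$ transmissions in the worst case. The worst case over all localizable graphs is therefore $\Theta(n^{3/2})$. The lower bound holds on planar graphs with $2n-3$ edges and maximum degree at most five, even if the sensors share a coordinate frame. It also has an approximate form. In the worst case, a smooth procedure that reduces an initial error $\rho$ to $O(\rho^{q+1})$, as $\rho\to0$, needs $\Omega(n\min\{q,\sqrt n\})$ transmissions, and this is tight up to logarithmic factors.

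**Index Terms:** Network localization, angle rigidity, bilateration, communication complexity, graph decomposition

## I. Introduction

ASNL asks for the positions of all sensors in a network, given the positions of the anchors and the angles that each sensor measures between its neighbors. The sensors need neither a common orientation nor a common sense of rotation.

Jing, Wan and Dai [1] studied this problem using the angle rigidity theory of [2]. Their centralized methods collect all measurements in one unit. Their distributed Bilateration Localization Protocol (BLP) localizes one sensor after another from two already localized neighbors. BLP terminates with the exact positions and needs only a bounded number of reals on each link. Low communication cost is one of the advantages claimed in [1]. However, BLP requires a bilateration ordering that starts at the anchors.

Later work has relaxed the graph condition. Huang, Jing, Zhao and Song [3] showed that a generic framework is determined by its unsigned angles exactly when its graph has a spanning Laman subgraph, and they gave a globally convergent estimator. Convergent estimators are also known for signed angles [4] and for bearings [5]. These results leave open whether the communication cost of BLP can be kept once the ordering is dropped. Relaying all data to one sensor can take of order $n^2$ transmissions, even on sparse graphs. We know of no earlier superlinear lower bound for angle-based or bearing-based localization.

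We answer this question in the model of smooth real messages introduced by Abelson [6], with branching allowed. Throughout, there are three mutually adjacent anchors, the graph is known, and measurements are exact. The contributions are the following.

- Every angle localizable network with $m$ links can be localized with $O(m^{3/2})$ transmissions (Theorem 1). If at most $k$ sensors violate the bilateration rule and no three sensors are collinear, $O((k+1)m)$ transmissions suffice (Theorem 2).
- Planar graphs are constructed on which every exact protocol needs $\Omega(n\min\{k+1,\sqrt n\})$ transmissions at almost every configuration (Theorem 4). This determines the worst-case cost up to absolute constants, for all $n$ and $k$ (Theorem 5).
- Near almost every nominal configuration of the hardest of these graphs, each order of accuracy up to $\sqrt n$ costs $\Omega(n)$ transmissions (Theorem 4). Near any localizable configuration, $O(n\log n\log\log n)$ transmissions per order suffice (Theorem 3).

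The closest earlier lower bounds concern linear algebra. Luo and Tsitsiklis [7] proved that, under a restriction on the protocols, two parties need $\Omega(h^2)$ real messages to compute an entry of the inverse of a sum of two $h\times h$ matrices. Bit lower bounds for solving integer systems exactly appear in [8]. We need a two-party bound that depends on the order of accuracy, and we prove it in full (Lemma 3). Adding two-party bounds over disjoint cuts is a standard device; see [9]. Our upper bound combines elimination in the style of nested dissection [10] with a variant of ball growing [11] that controls the sum of the *squared* boundary sizes.

Section II fixes the model, and Section III writes ASNL as a linear system. Sections IV and V give the upper and lower bounds. Section VI presents two examples, and Section VII concludes. Three lemmas are proved in the Appendix.

**Notation:** $\mathcal G=(\mathcal V,\mathcal E)$ is a connected graph with $n$ vertices and $m$ edges. For $C\subseteq\mathcal V$, $\partial C$ is the set of edges with exactly one end in $C$. The diameter of $C$ is measured in $\mathcal G$. The vector $v^\perp$ is $v\in\mathbb R^2$ rotated by $\pi/2$, and $\langle X,Y\rangle=\operatorname{trace}(X^\top Y)$. "Almost every" refers to Lebesgue measure on $\mathbb R^{2n}$. Constants in bounds on cost are absolute.

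## II. Preliminaries

### A. Angle Localizability

A *configuration* $p$ places the sensors at distinct points $p_i\in\mathbb R^2$. Sensors $1,2,3$ are the anchors. They are mutually adjacent and not collinear. Let $g_{ij}=(p_i-p_j)/\|p_i-p_j\|$. The *input* of sensor $i$ consists of the cosines $g_{ij}^\top g_{ik}$ for all its neighbors $j,k$, together with $p_i$ if $i$ is an anchor.

The network $(\mathcal G,p)$ is *angle localizable* if no other configuration gives the same inputs. The graph $\mathcal G$ is *localizable* if this holds for almost every $p$.

**Definition 1.** The *bilateration defect* $\kappa(\mathcal G)$ is the least $k$ for which the sensors can be ordered, anchors first, so that all but $k$ of the non-anchors have at least two earlier neighbors.

BLP covers the case $\kappa(\mathcal G)=0$.

### B. Protocols and Their Cost

**Definition 2.** A *schedule* is a finite list of transmissions, followed by an output $\hat p_i\in\mathbb R^2$ at each sensor. A transmission sends one real number from a specified sensor to a specified neighbor. Each transmitted number and each output is a $C^\infty$ function, with open domain, of that sensor's input and the numbers it has already received. The *cost* is the number of transmissions.

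A *protocol* for $\mathcal G$ is a countable family of schedules, together with a rule that selects one for each configuration. It is *exact at $p$* if the selected schedule is defined at $p$ and gives $\hat p=p$.

The selection rule models tests, pivoting and stopping criteria. Our lower bound allows any rule, even one that sees all of $p$. Our protocols branch only on data held by the sensor concerned. Some regularity of the messages must be assumed, since otherwise one real number could encode any amount of data.

**Definition 3.** A schedule has *order $q$ at $p^*$* if it is defined near $p^*$ and $\|\hat p-p\|=O(\|p-p^*\|^{q+1})$ as $p\to p^*$.

The schedule may be designed for $p^*$, which then acts as an initial guess known to all sensors.

## III. A Linear Formulation of ASNL

Call $(\mathcal G,p)$ *pinned* if the equations

$$v_1=v_2=v_3=0,\qquad (v_i-v_j)^\top g_{ij}=0,\quad (i,j)\in\mathcal E, \tag{1}$$

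in the unknowns $v_i\in\mathbb R^2$ have only the zero solution.

In a pinned network, every sensor $i$ has two neighbors $i_1,i_2$ for which $F_i=(g_{ii_1},g_{ii_2})$ is invertible. Fix such a pair, taking the other two anchors if $i$ is an anchor. Sensor $i$ can compute

$$c_{ij}=F_i^{-1}g_{ij}=(F_i^\top F_i)^{-1}F_i^\top g_{ij}$$

from its input. The oriented line of an edge has coordinates $\ell_{ij}=(g_{ij}^\top,\det(p_i,g_{ij}))^\top\in\mathbb R^3$, and $\ell_{ji}=-\ell_{ij}$. Put $W_i^\circ=(\ell_{ii_1},\ell_{ii_2})$. Then $W_i^\circ c_{ij}=\ell_{ij}$, so these matrices solve

$$W_ic_{ij}+W_jc_{ji}=0,\quad (i,j)\in\mathcal E;\qquad W_i=W_i^\circ,\quad i=1,2,3. \tag{2}$$

The anchors obtain their matrices by exchanging positions. Each $p_i$ is the intersection of the two lines recorded in $W_i^\circ$. The three rows of (2) are separate systems with the same coefficient matrix.

**Lemma 1.** *A network is angle localizable if and only if it is pinned. In that case (2) has a unique solution.*

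*Proof.* If $v\ne0$ solves (1), the points $p_i+\varepsilon v_i^\perp$ have the same anchors and bearings for small $\varepsilon$. This is the classical parallel redrawing argument [12].

Now let the network be pinned, and let $(w_i)$ be one row of the difference of two solutions of (2). The vectors $v_i=(w_iF_i^{-1})^\top$ satisfy $w_ic_{ij}=v_i^\top g_{ij}$. They therefore solve (1) and vanish. Any configuration with the same inputs yields the same system (2), hence the same matrices and the same positions. ∎

**Remark 1.** System (1) has $2n-6$ free unknowns. If $(\mathcal G,p^*)$ is pinned, some $2n-6$ edges and the anchor triangle therefore form a spanning subgraph that is pinned at $p^*$. This subgraph is connected. It is pinned at almost every $p$, because the relevant determinant, with $p_i-p_j$ in place of $g_{ij}$, is a nonzero polynomial.

## IV. Distributed ASNL: Upper Bounds

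### A. Elimination over Nested Cells

For $C\subseteq\mathcal V$, let $\mathrm{Eq}(C)$ be the equations of (2) that involve only sensors of $C$. The *ports* of $C$ are the vectors $\omega_{ij}=W_ic_{ij}$ with $i\in C$ and $(i,j)\in\partial C$. The *summary* of $C$ is the set of port values of all solutions of $\mathrm{Eq}(C)$. If $b=|\partial C|$, the summary consists of three parallel affine subspaces of $\mathbb R^b$, one for each row. Gaussian elimination describes it by $b(b+3)$ numbers.

Suppose that the network is angle localizable and that $C$ is partitioned into cells. We use two facts.

1. The summary of $C$ is obtained from those of its cells by imposing $\omega_{ij}+\omega_{ji}=0$ on the edges between cells.
2. With the ports of $C$ set to their true values, $\mathrm{Eq}(C)$ has only the true solution, since a second one would extend to a second solution of (2). These port values and the summaries of the cells thus determine the true port values of the cells.

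Moving a summary over distance $r$ costs $O(rb^2)$. The following lemma is tailored to this cost.

**Lemma 2.** *For every $r\ge10(2m)^{1/3}$, there is a partition $\mathcal P$ of $\mathcal V$ into cells of diameter at most $r$ such that*

$$\Big(\sum_{C\in\mathcal P}|\partial C|^2\Big)^{1/2}\le K_0\,\frac mr,$$

*where $K_0$ is an absolute constant.*

*Proof.* See the Appendix. ∎

Let $r_l=10\cdot2^l\sqrt{2m}$, and let $L\ge0$ be least with $r_L\ge n$. For $l<L$, take $\mathcal P_l$ from Lemma 2 with $r=r_l$, and put $\mathcal P_L=\{\mathcal V\}$. Let $\mathcal Q_l$ be the common refinement of $\mathcal P_l,\dots,\mathcal P_L$. Choose a leader in each cell of each $\mathcal Q_l$. The *parent* of a cell of $\mathcal Q_l$ is the cell of $\mathcal Q_{l+1}$ that contains it.

> **Protocol 1** (all messages follow shortest paths)
>
> 1. Each sensor $i$ sends its vectors $c_{ij}$ to its leader in $\mathcal Q_0$. An anchor also sends $W_i^\circ$.
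> 2. For $l=0,\dots,L-1$, each leader in $\mathcal Q_l$ computes its cell's summary and sends it to the parent's leader.
> 3. For $l=L-1,\dots,0$, each leader in $\mathcal Q_l$ receives its cell's true port values from the parent's leader.
> 4. Each leader in $\mathcal Q_0$ solves its cell's equations and sends each sensor its position.

**Theorem 1.** *Protocol 1 is exact at every angle localizable configuration and has cost $O(m^{3/2})$.*

*Proof.* Exactness follows from Lemma 1 and the two facts above. For each choice of pivots and of the pairs $i_1,i_2$, all messages are smooth functions. Steps 1 and 4 cost $O(mr_0)$.

For $C\in\mathcal Q_l$ and $j\ge l$, let $b_j(C)$ count the edges that have an end in $C$ and leave the cell of $\mathcal P_j$ containing $C$. Then $|\partial C|\le\sum_{j\ge l}b_j(C)$. Moreover, $\sum_{C\subseteq P}b_j(C)=|\partial P|$ for each $P\in\mathcal P_j$, so $\sum_Cb_j(C)^2\le(K_0m/r_j)^2$. The triangle inequality gives

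$$\sum_{C\in\mathcal Q_l}|\partial C|^2\le(2K_0m/r_l)^2.$$

In Steps 2 and 3, the cell $C$ exchanges at most $7|\partial C|^2$ numbers with its parent, over distance at most $2r_l$. Level $l$ thus costs $O(m^2/r_l)$. The total is $O(mr_0+m^2/r_0)=O(m^{3/2})$. ∎

### B. Networks with Small Defect

**Theorem 2.** *There is a protocol of cost $O((\kappa(\mathcal G)+1)m)$ that is exact at every angle localizable configuration with no three sensors collinear.*

*Proof.* Take an ordering as in Definition 1, and call its $\kappa$ exceptional sensors *seeds*. Every other non-anchor $i$ takes two earlier neighbors as $i_1,i_2$. Then $(c_{ii_1},c_{ii_2})=I_2$, so the equations on these two edges express $W_i$ through earlier matrices.

Consider one row $(w_i)$ of (2), and let $z\in\mathbb R^{2\kappa}$ collect the values at the seeds. Given $z$, let each sensor in turn send $w_ic_{ij}$ to each later neighbor $j$. This pass costs $m$. It computes all $w_i$ and the residual $Hz-f$ of the remaining equations. By Lemma 1, $Hz=f$ has a unique solution.

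The same pass with zero anchor values multiplies by $H$. Its transpose runs in reverse order, sends one number per edge, and multiplies by $H^\top$. An inner product is computed and distributed on a spanning tree at cost $O(n)$. The conjugate gradient method [13] solves the positive definite system $H^\top Hz=H^\top f$ exactly in at most $2\kappa$ iterations, each of cost $O(m)$. One more pass gives all $w_i$. ∎

### C. Refining an Initial Guess

We use the theorem of Abraham and Neiman [14]: every connected graph has a spanning tree $\mathcal T$ with $\sum_{(i,j)\in\mathcal E}\operatorname{dist}_{\mathcal T}(i,j)=O(m\log n\log\log n)$.

**Theorem 3.** *If $(\mathcal G,p^*)$ is angle localizable and $q\ge1$, some schedule of cost $O(qn\log n\log\log n)$ has order $q$ at $p^*$.*

*Proof.* Pass to the subgraph of Remark 1. Without the anchor edges, each row of (2) is a square system $M(p)w=f(p)$. It is smooth near $p^*$, and $M^*=M(p^*)$ is invertible. Start from the solution at $p^*$ and repeat $q$ times

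$$w\leftarrow w+(M^*)^{-1}\big(f(p)-M(p)w\big).$$

Each step multiplies the error by $I-(M^*)^{-1}M(p)=O(\|p-p^*\|)$, which gives order $q$. Computing the residuals $e_{ij}$ at both ends of all edges costs $O(n)$.

To apply $(M^*)^{-1}$, root $\mathcal T$ and eliminate as in Section IV-A. Use the subtrees $S_i$ as the nested cells and their roots as leaders. Subtract $e_{ij}/2$ from both ports of each edge, so that they again sum to zero. The direction of each summary depends only on $p^*$, so it suffices to send one point of the summary. This point can be chosen as a fixed linear function of the leader's data. The cost is

$$O\Big(\sum_i|\partial S_i|\Big)=O\Big(\sum_{(i,j)\in\mathcal E}\operatorname{dist}_{\mathcal T}(i,j)\Big)=O(n\log n\log\log n).\qquad∎$$

## V. Distributed ASNL: Lower Bounds

### A. A Two-Party Problem

Alice holds $U=(A,a)\in\mathbb R^{h\times(h+1)}$ and Bob holds $U'=(B,b)\in\mathbb R^{h\times(h+1)}$, both near zero. Define $\xi,\eta\in\mathbb R^h$ by

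$$\eta=A\xi+a,\qquad \xi=B\eta+b. \tag{3}$$

They exchange $T$ real numbers in a fixed order. Alice then outputs an estimate of $\xi$, and Bob an estimate of $\eta$. Every message and output is a $C^\infty$ function of that party's input and the earlier messages.

**Lemma 3.** *Let $h$ be even and $q\ge1$. If both errors are $O(\|(U,U')\|^{q+1})$, then $T\ge\min\{h^2/8,\ qh/4\}$.*

*Proof.* See the Appendix. ∎

The idea is that Alice cannot say much about $A\xi+a$ at a finer precision than she knows $\xi$, unless she reveals a large part of $A$.

### B. The Hard Graphs

Let $h\ge2$ be even and $n\ge48h^2$. Put $N=\lfloor(n-4h)/(2h+2)\rfloor$ and $S=n-2hN$, so that $S\ge2N+4h$. The graph $\mathcal G_{n,h}$ has two parts.

*The strip* has sensors $z_1,\dots,z_S$, two of which are adjacent if their indices differ by 1 or 2. The anchors are $z_1,z_2,z_3$. The sensors $z_2,z_4,\dots,z_{2N+4h}$ are called *posts*. In this order, they receive the labels

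$$(2h,0),\dots,(1,0);\quad (0,h+1),\dots,(0,N-h);\quad (1,N+1),\dots,(2h,N+1).$$

*The grid* has sensors $(i,j)$ with $1\le i\le2h$ and $1\le j\le N$. A *row link* joins $(i,j)$ to $(i,j+1)$ for $1\le i\le 2h$ and $0\le j\le N$. A *column link* joins each grid sensor $(i,j)$ to $(i-1,j)$ whenever the latter exists.

Thus the strip runs along the left, bottom and right sides of the grid, and every row is attached to it at both ends. The first $h$ and the last $h$ columns have no post below them. We call them *free*.

The graph is planar and has maximum degree at most five. It has $(2S-3)+2h(N+1)+(2hN-2h)=2n-3$ edges. Order the strip first, and then the grid column by column from the bottom. Only the bottom sensors of the free columns lack two earlier neighbors, so $\kappa(\mathcal G_{n,h})\le2h$.

For $h+1\le c\le N-h-1$, the *left side* of cut $c$ consists of columns $1,\dots,c$ and the strip up to and including the post $(0,c)$. The other sensors form the *right side*. Posts are two apart on the strip, so no link crosses two cuts. The number of cuts is

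$$N-2h-1\ \ge\ \frac n{3h}-4h\ \ge\ \frac n{4h}. \tag{4}$$

### C. The Equation Across a Cut

Write points as $(X,Y)$. Define the *slope* of a row link as $\Delta Y/\Delta X$, and that of a column link as $\Delta X/\Delta Y$.

Fix a cut, the positions of the strip, and the slopes of the $2h$ row links that cross the cut. Let $s$ and $s'$ collect the slopes of the row and column links inside the left and right sides. Let $t,t'\in\mathbb R^h$ be the abscissae of the bottom sensors of the left and right free columns.

From $s$ and $t$, the left grid is constructed column by column. Sensor $(i,j)$ is the intersection of a line through $(i,j-1)$ and a line through $(i-1,j)$. At the bottom of a free column, the second line is replaced by $X=t_j$. All positions are affine in $t$.

Let $y\in\mathbb R^{2h}$ be the $Y$-intercepts of the crossing lines drawn through the sensors of column $c$. Define $y'$ by the mirror construction from the right, using column $c+1$. The two sides fit together exactly when

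$$y=P(s)\,t+\pi(s)\quad\text{equals}\quad y'=P'(s')\,t'+\pi'(s'). \tag{5}$$

Here $P,P'\in\mathbb R^{2h\times h}$. All coefficients are rational in the slopes and the strip positions.

**Definition 4.** A configuration of $\mathcal G_{n,h}$ is *regular* if no three consecutive strip sensors are collinear, all slopes are defined, the lines intersected above are never parallel, and for every cut:

(R1) the matrix $(P,P')$ is invertible;

(R2) the maps $s\mapsto(P,\pi)$ and $s'\mapsto(P',\pi')$ have surjective differentials.

**Lemma 4.** *Almost every configuration of $\mathcal G_{n,h}$ is regular, and every regular configuration is angle localizable.*

*Proof.* See the Appendix. ∎

### D. The Cost of Localization

**Theorem 4.** *Let $h\ge2$ be even and $n\ge48h^2$. The following hold on $\mathcal G_{n,h}$, even if the input of each sensor $i$ also contains its global bearings $g_{ij}$.*

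*(i) A schedule of order $q\ge1$ at a regular configuration has cost at least $\frac n{32}\min\{h,2q\}$.*

*(ii) For every protocol, the configurations at which it is exact with cost below $nh/32$ form a set of measure zero.*

*Proof.* (i) Let $p^*$ be regular, and mark quantities at $p^*$ with a star. Fix a cut, and freeze the strip and the crossing slopes. By (R2) and the implicit function theorem, there are smooth maps $s(U)$ and $s'(U')$ near zero, with $s(0)=s^*$ and $s'(0)=s'^*$, such that

$$\begin{aligned}P&=P^*+P'^*A,& Pt^*+\pi&=y^*+P'^*a,\\ P'&=P'^*+P^*B,& P't'^*+\pi'&=y^*+P^*b.\end{aligned}$$

With $\xi=t-t^*$ and $\eta=t'-t'^*$, equation (5) becomes

$$P^*\xi+P'^*(A\xi+a)=P^*(B\eta+b)+P'^*\eta .$$

By (R1), this is equivalent to (3). We obtain a configuration $p(U,U')$ with the prescribed slopes. It depends smoothly on $(U,U')$, and $p(0,0)=p^*$.

Near $p^*$, the bearing of a row or column link is a smooth function of its slope. Hence the inputs on the left side are smooth functions of $U$ alone, and those on the right are smooth functions of $U'$ alone. Alice and Bob can simulate the two sides, exchanging only the numbers that cross the cut. The outputs of the bottom sensors of the free columns give them $\xi$ and $\eta$ with error $O(\|(U,U')\|^{q+1})$.

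By Lemma 3, at least $\min\{h^2/8,qh/4\}$ transmissions cross the cut. The same schedule serves all cuts, and the cuts share no link. Multiplying by (4) proves (i).

(ii) There are countably many schedules, so it suffices to consider one. Its error $\hat p-p$ is smooth on an open set. Suppose that the error vanishes on a set of positive measure. By Lemma 4 and the Lebesgue density theorem, this set contains a regular density point $p^*$.

The Taylor series of the error at $p^*$ is zero. Otherwise its lowest nonzero term would keep the error nonzero, near $p^*$, on an open cone with vertex $p^*$, which contradicts density. The schedule thus has every order at $p^*$, and by (i) its cost is at least $nh/32$. ∎

Let $\mathrm{Cost}(n,k)$ be the least $T$ such that every localizable graph on $n$ sensors with defect at most $k$ has a protocol that is exact, with cost at most $T$, at almost every configuration.

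**Theorem 5.** *In the model of Section II, for all $n\ge4$ and $k\ge0$,*

$$\mathrm{Cost}(n,k)=\Theta\big(n\min\{k+1,\sqrt n\}\big).$$

*Proof.* Take the subgraph of Remark 1 and add at most two edges per sensor, so that its defect is at most $k$. It has $O(n)$ edges and is localizable. Theorems 1 and 2 give the upper bound.

If $k\ge4$ and $n\ge192$, apply Theorem 4(ii) with the largest even $h\le\min\{k/2,\sqrt{n/48}\}$. In the remaining cases the lower bound $n-3$ suffices, and it holds on every graph, including the strip alone. Indeed, a schedule in which some non-anchor receives nothing is exact at no more than one translate of any configuration, hence only on a null set. ∎

**Remark 2.** Suppose that one transmission reaches all neighbors of the sender, as in a radio broadcast. The links at any sensor of $\mathcal G_{n,h}$ cross at most two cuts, so Theorem 4 holds with 64 in place of 32.

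## VI. Examples

In both examples, $n\ge192$ and $h$ is the largest even integer not exceeding $\sqrt{n/48}$.

**Example 1** (centralization can be optimal). The graph $\mathcal G_{n,h}$ has diameter $O(\sqrt n)$. Relaying all measurements to one sensor and returning the positions therefore costs $O(n^{3/2})$. By Theorem 4(ii), no protocol that is exact almost everywhere improves on this by more than a constant factor. Now add one link from the bottom of each free column to the strip. These $O(\sqrt n)$ links make the defect zero, and the cost falls to $O(n)$.

**Example 2** (the price of accuracy). At a regular configuration of $\mathcal G_{n,h}$, order $q$ costs $\Omega(n\min\{q,\sqrt n\})$ by Theorem 4(i). On any graph and at any angle localizable configuration, order $q$ can be reached at cost $O(n\min\{q\log n\log\log n,\sqrt n\log n\log\log n\})$ when $q\le\sqrt n$, by Theorem 3. On $\mathcal G_{n,h}$, the centralized schedule of Example 1 has every order at a regular configuration and costs $O(n^{3/2})$. The lower bound on this graph is thus tight, for all $q$, up to a factor $O(\log n\log\log n)$.

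## VII. Conclusions

With three mutually adjacent anchors, a known graph and piecewise smooth real messages, the worst-case cost of exact noise-free ASNL at almost all configurations is $\Theta(n\min\{k+1,\sqrt n\})$ for bilateration defect at most $k$. The linear cost of BLP can therefore be guaranteed for all localizable graphs of defect at most $k$ exactly when $k$ is bounded. The bounds count real numbers, and the accuracy statements concern the limit of a small initial error. No claim is made about the number of bits needed for a fixed accuracy.

## VIII. Appendix: Proofs of Lemmas 2, 3 and 4

### Proof of Lemma 2

Let $\operatorname{vol}$ denote the sum of the degrees in $\mathcal G$, and let $\mathcal B(x,\rho)$ be the ball of radius $\rho$ about $x$ in $\mathcal G$. Put $\rho_j=r/10^j$ and $V_j=2m/1000^j$, and let $J$ be least with $V_J\le1$. Then $10^J<10(2m)^{1/3}\le r$, so $\rho_j\ge1$ for $j\le J$.

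We remove cells in phases $j=1,\dots,J$. The set $R_j$ of vertices left after phase $j$ will satisfy

$$\operatorname{vol}(\mathcal B(x,\rho_j)\cap R_j)\le V_j\quad\text{for all }x\in\mathcal V, \tag{6}$$

with strict inequality if $j\ge1$. This holds for $R_0=\mathcal V$, and it forces $R_J=\varnothing$.

*Phase $j$.* Call $x\in\mathcal V$ *heavy* if $\operatorname{vol}(\mathcal B(x,\rho_j)\cap R_{j-1})\ge V_j$. Choose a maximal list of heavy vertices, the *centers*, at pairwise distances greater than $2\rho_j$. Their balls of radius $\rho_j$ are disjoint, so there are at most $1000^j$ centers. By (6) for $j-1$, any ball of radius $9\rho_j$ contains at most 1000 centers.

For a center $x$, consider the $\lceil\rho_j\rceil$ consecutive integer radii starting at $\lfloor3\rho_j\rfloor$. They are all at most $4\rho_j$. An edge leaves at most one of the corresponding balls. By (6) for $j-1$, one of these balls, $\mathcal B_x$, is therefore left by at most

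$$\phi_j=V_{j-1}/\rho_j$$

edges with both ends in $R_{j-1}$.

Assign each vertex of $R_{j-1}$ to the first center $x$ whose ball $\mathcal B_x$ contains it, if there is one. The vertices assigned to one center form a cell, of diameter at most $8\rho_j\le r$. Every heavy vertex lies within $2\rho_j$ of a center, so its ball of radius $\rho_j$ is removed entirely. This proves (6) for $j$, with strict inequality.

*Boundaries.* An edge between two cells has *type $j$* if the earlier of the two cells was formed in phase $j$. Both its ends lie in $R_{j-1}$. It leaves $\mathcal B_x$, where $x$ is the first center of phase $j$ whose ball contains one of its ends. There are thus at most $1000^j\phi_j$ edges of type $j$.

Both ends of such an edge lie within $5\rho_j$ of $x$. A cell containing one of them was formed in phase $j$ or later, so it lies within $4\rho_j$ of its own center. That center is then within $9\rho_j$ of $x$. Consequently the number $n_j(C)$ of edges of type $j$ in $\partial C$ is at most $1000\phi_j$, and

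$$\sum_Cn_j(C)^2\le1000\phi_j\cdot2\cdot1000^j\phi_j=2\cdot10^{9-j}(2m/r)^2 .$$

Since $|\partial C|=\sum_jn_j(C)$, the lemma follows by taking square roots and summing over $j$. ∎

### Proof of Lemma 3

*Step 1: An algebraic setting.* Replace each smooth function of $(U,U')$ by its Taylor series at zero. Let $\mathbb K$ be the fraction field of the ring $\mathbb R[[U,U']]$ of formal power series. The order of vanishing extends to a discrete valuation $\nu$ on $\mathbb K$, by $\nu(f/g)=\nu(f)-\nu(g)$. Let $\mathcal O=\{f:\nu(f)\ge0\}$, and let $\varpi$ be any one of the variables. Then $\mathcal O$ is a discrete valuation ring with maximal ideal $\varpi\mathcal O$. By the quotient rule, a partial derivative lowers $\nu$ by at most one.

For $Z\in\mathcal O^{h\times(h+1)}$, define derivations of $\mathbb K$ by

$$D_Z=\sum_{r,s} Z_{rs}\frac{\partial}{\partial U_{rs}},\qquad D'_Z=\sum_{r,s} Z_{rs}\frac{\partial}{\partial U'_{rs}}.$$

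Write $\bar\xi=(\xi^\top,1)^\top$ and $\bar\eta=(\eta^\top,1)^\top$. Differentiating (3) gives

$$D_Z\eta=(I-AB)^{-1}Z\bar\xi,\qquad D'_Z\xi=(I-BA)^{-1}Z\bar\eta. \tag{7}$$

Both $I-AB$ and $I-BA$ are invertible over $\mathcal O$.

Let $G_\sigma$ be the gradient of the $\sigma$-th message function with respect to the sender's input, with the earlier messages held fixed. It is evaluated at the actual messages. Put

$$\mathcal K_\tau=\{Z\in\mathcal O^{h\times(h+1)}:\langle Z,G_\sigma\rangle=0\text{ for all messages }\sigma\le\tau\text{ of Alice}\},$$

and define $\mathcal K'_\tau$ in the same way for Bob. The chain rule and induction on the messages give the following fact.

(∗) If $Z\in\mathcal K_\tau$, then $D_Z$ annihilates every smooth function of $U'$ and the first $\tau$ messages. If $Z\in\mathcal K'_\tau$, then $D'_Z$ annihilates every smooth function of $U$ and those messages.

*Step 2: A measure of progress.* Consider the submodules

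$$E_\tau=\{Z\bar\xi:Z\in\mathcal K_\tau\},\qquad E'_\tau=\{Z\bar\eta:Z\in\mathcal K'_\tau\}$$

of $\mathcal O^h$. By the Smith normal form, $E_\tau=\bigoplus_i\varpi^{d_i}\mathcal Oe_i$ for some basis $(e_i)$ of $\mathcal O^h$ and exponents $d_i\in\{0,1,\dots,\infty\}$, where $\varpi^\infty=0$. Let $\alpha_\tau(j)$ be the number of indices with $d_i\ge j$. Then $h-\alpha_\tau(j)$ is the least number of generators of the image of $E_\tau$ in $(\mathcal O/\varpi^j\mathcal O)^h$.

Define $e'_i$, $d'_i$ and $\beta_\tau(j)$ from $E'_\tau$ in the same way, and put $\mu_\tau(j)=\alpha_\tau(j)+\beta_\tau(j)$. Clearly $\mu_\tau(j)$ is nonincreasing in $j$. For $j\ge1$ we have

$$\mu_0(j)=0,\qquad \mu_{\tau+1}(j)\le\mu_\tau(j)+1,\qquad \mu_T(q)=2h. \tag{8}$$

The first relation holds because $E_0=E'_0=\mathcal O^h$.

For the second, suppose that Alice sends message $\tau+1$; the other case is symmetric. Then $E'_{\tau+1}=E'_\tau$. The quotient $\mathcal K_\tau/\mathcal K_{\tau+1}$ is isomorphic to an ideal of $\mathcal O$, so it is cyclic. Hence $E_\tau$ is generated by $E_{\tau+1}$ and one more element.

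For the third, let $Z\in\mathcal K_T$. By (∗), $D_Z$ annihilates Bob's output, which agrees with $\eta$ modulo $\varpi^{q+1}$. So $D_Z\eta\in\varpi^q\mathcal O^h$, and (7) gives $E_T\subseteq\varpi^q\mathcal O^h$. The same argument applies to $E'_T$.

*Step 3: Progress at one order requires progress at the previous order.* Let Alice send $T_A$ messages in all and Bob $T_B$. We claim that for all $\tau$ and all $j\ge1$,

$$T_A\ge\alpha_\tau(j+1)\big(h-\beta_\tau(j)\big),\qquad T_B\ge\beta_\tau(j+1)\big(h-\alpha_\tau(j)\big). \tag{9}$$

By symmetry it suffices to prove the first inequality. Let $(\lambda_r)$ be the basis dual to $(e_r)$. Let $r$ range over the indices with $d_r\ge j+1$, and $s$ over those with $d'_s\le j-1$. Then

$$\nu(\lambda_r^\top Z\bar\xi)\ge j+1\quad\text{for all }Z\in\mathcal K_\tau. \tag{10}$$

Choose $Z_s\in\mathcal K'_\tau$ with $Z_s\bar\eta=\varpi^{d'_s}e'_s$, and write $D_s=D'_{Z_s}$. By (7), $D_s\xi=\varpi^{d'_s}f_s$, where the vectors $f_s=(I-BA)^{-1}e'_s$ are part of a basis of $\mathcal O^h$.

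Let $\mathcal M$ be the module of all $X\in\mathcal O^{h\times h}$ for which $Z=(X,-X\xi)$ lies in $\mathcal K_\tau$. Fix such an $X$. By (∗), $D_sG_\sigma=0$ for each message $\sigma\le\tau$ of Alice. Applying $D_s$ to $\langle Z,G_\sigma\rangle=0$ therefore gives $\langle D_sZ,G_\sigma\rangle=0$. The entries of $\varpi D_sZ$ lie in $\mathcal O$, so $\varpi D_sZ\in\mathcal K_\tau$. Applying $D_s$ to $Z\bar\xi=0$ gives

$$\varpi^{d'_s}Xf_s=-(D_sZ)\bar\xi .$$

With (10), this yields $\nu(\lambda_r^\top Xf_s)\ge j-d'_s\ge1$.

Modulo $\varpi$, all elements of $\mathcal M$ thus satisfy the equations $\lambda_r^\top Xf_s=0$. There are $\alpha_\tau(j+1)(h-\beta_\tau(j))$ of these, and they are linearly independent over the field $\mathcal O/\varpi\mathcal O$.

On the other hand, $\mathcal M$ is the kernel of a linear map from $\mathcal O^{h\times h}$ to a free module of rank at most $T_A$. The image of this map is free, so $\mathcal M$ is a direct summand of rank at least $h^2-T_A$. Its image modulo $\varpi$ therefore has codimension at most $T_A$. This proves (9).

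*Step 4: Counting.* Assume $T<h^2/8$. For $1\le j\le q$, let $\tau_j$ be the first $\tau$ with $\mu_\tau(j)\ge h/2$. By (8), $\tau_j$ exists, $\mu_{\tau_j}(j)=h/2$, and $h/2\le\tau_1\le\dots\le\tau_q$. Adding the two inequalities (9) at $\tau=\tau_j$ gives

$$T\ge\frac h2\,\mu_{\tau_j}(j+1).$$

Hence $\mu_{\tau_j}(j+1)<h/4$. By (8), $\tau_{j+1}-\tau_j>h/4$ for $j<q$. It follows that $T\ge\tau_q\ge qh/4$. ∎

### Proof of Lemma 4

The condition on the strip holds almost everywhere. Each remaining condition in Definition 4 follows from the nonvanishing of a rational function of $p$; for (R2) we take a maximal minor. It therefore suffices to satisfy these conditions at one configuration.

Give each grid sensor and post $(i,j)$ the abscissa $j$ and an ordinate $Y_{ij}$ close to $i$. All slopes are then defined, all column slopes are zero, and no two intersected lines are parallel. Let $\sigma_{ij}$ be the slope of the link from $(i,j)$ to $(i,j+1)$, and put $\delta_{ij}=\sigma_{i,j-1}-\sigma_{ij}$. Any sufficiently small row slopes can be realized by a choice of ordinates. Choose them so that the $2h\times2h$ matrix $(\delta_{ij})$, with $j$ ranging over the free columns, is invertible.

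Now fix a cut $c$ and the strip, and keep the column slopes zero. Let $t$, $t'$ and the row slopes vary. All sensors of column $j$ have a common abscissa $X_j$. It is an entry of $t$ or $t'$ if the column is free, and it equals $j$ otherwise. Summation by parts along row $i$ gives

$$y_i=Y_{i0}+\sum_{j=1}^c\delta_{ij}X_j,$$

$$y'_i=Y_{i,N+1}-(N+1)\sigma_{ic}+\sum_{j=c+1}^N\delta_{ij}(N+1-X_j).$$

Thus $P=(\delta_{ij})_{j\le h}$ and $P'=-(\delta_{ij})_{j>N-h}$, which proves (R1).

With the crossing slopes $\sigma_{ic}$ fixed, the numbers $\delta_{ij}$ with $j\le c$ are independent coordinates for the left row slopes. Those with $j\le h$ are the entries of $P$. The coordinate $\delta_{i,h+1}$ changes $\pi_i$ alone, at rate $h+1$. Hence $s\mapsto(P,\pi)$ has a surjective differential. On the right side, $\delta_{i,N-h}$ plays the same role. This proves (R2).

Finally, let $p$ be regular and let $v$ solve (1). For small $\varepsilon$, the points $p_i+\varepsilon v_i^\perp$ have the same anchors and bearings as $p$. The strip consists of non-degenerate triangles, so its positions are unchanged. By (5) and (R1), $t$ and $t'$ are unchanged, and so is the whole grid. Therefore $v=0$, and Lemma 1 shows that the network is angle localizable. ∎

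## References

[1] G. Jing, C. Wan and R. Dai, "Angle-based sensor network localization," *IEEE Trans. Autom. Control*, vol. 67, 2022; arXiv:1912.01665.

[2] G. Jing, G. Zhang, H. W. J. Lee and L. Wang, "Angle-based shape determination theory of planar graphs with application to formation stabilization," *Automatica*, vol. 105, 2019.

[3] J. Huang, G. Jing, K. Zhao and Y. Song, "Equivalent graphical conditions for angle rigidity and angle-based network localization," arXiv:2611.02764, 2026.

[4] J. Huang and G. Jing, "Signed angle rigid graphs for network localization and formation control," arXiv:2505.19945, 2025.

[5] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, 2016.

[6] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, pp. 384–392, 1980.

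[7] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, pp. 1019–1047, 1993.

[8] S. S. Vempala, R. Wang and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

[9] P. Tiwari, "Lower bounds on communication complexity in distributed computer networks," *J. ACM*, vol. 34, 1987.

[10] A. George, "Nested dissection of a regular finite element mesh," *SIAM J. Numer. Anal.*, vol. 10, 1973.

[11] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[12] W. Whiteley, "Some matroids from discrete applied geometry," in *Matroid Theory*, Contemp. Math., vol. 197, 1996.

[13] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[14] I. Abraham and O. Neiman, "Using petal-decompositions to build a low stretch spanning tree," *SIAM J. Comput.*, vol. 48, 2019.
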